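# A Complete Class of Bounds on Quantile Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret bounds for prediction with expert advice that hold at every step and depend only on the effective number of experts. We give a one-parameter family of strategies and prove that it is complete: if any strategy keeps its $\epsilon$-quantile regret below $c(\epsilon)\sqrt T$, then a single member of the family does as well at all quantiles simultaneously, up to an absolute constant factor in $\epsilon$. The same method reduces the bound $2\sqrt{T\ln(1/\epsilon)}+7\sqrt T$ of Chernov and Vovk to $\sqrt{(T/2)\ln(1/\epsilon)}+\sqrt T/2$. The first coefficient is optimal, and the second cannot go below $0.326$. Completeness follows from a Kraft-type inequality for regret bounds, which we prove using Brownian experts driven by a common noise.

## 1 Introduction

In prediction with expert advice (PEA), Learner repeatedly makes a decision after seeing the decisions of a pool of Experts. In decision-theoretic online learning (DTOL), he chooses a probability distribution on a set of actions. His regret to an Expert or action is his cumulative loss minus theirs. All one-step losses in this paper belong to $[0,1]$.

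Chaudhuri, Freund and Hsu [2] proposed the $\epsilon$-quantile regret $R_T^\epsilon$, which compares Learner with the worst of the best $\epsilon$-fraction of Experts. Duplicating all Experts does not change it, and $1/\epsilon$ serves as the effective number of Experts. The main theorem of Chernov and Vovk [3, Theorem 9] gives a strategy with

$$R_T^\epsilon\le 2\sqrt{T\ln\frac1\epsilon}+7\sqrt T\tag{1}$$

for all $T$ and $\epsilon$, whatever the nominal number $N$ of Experts. The leading term was later reduced to $\sqrt{2T\ln(1/\epsilon)}$ [7, 13], while the known lower bound has leading term $\sqrt{(T/2)\ln(1/\epsilon)}$ [10]. For the single quantile $\epsilon=1/N$, the latter term was recently achieved uniformly in $T$ [1].

We determine which bounds of this kind are possible, well beyond the leading term. Let $\chi$ be the inverse of $x\mapsto\int_0^xe^{z^2/2}dz$, and put

$$\phi_\alpha(\epsilon)=\alpha+\chi\Bigl(\frac1{\alpha\epsilon}\Bigr),\qquad 0<\alpha\le1 .$$

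For each $\alpha$ we give a strategy that guarantees $R_T^\epsilon\le\frac12\phi_\alpha(\epsilon)\sqrt T$ for all $T$ and $\epsilon$ (Theorem 7). Our main result (Theorem 9) is the converse. There is an absolute constant $K$ such that, whenever a bound $R_T^\epsilon\le\frac12c(\epsilon)\sqrt T$ can be guaranteed for all $N$, there is one $\alpha$ with

$$c(\epsilon)\ge\phi_\alpha(K\epsilon)\qquad\text{for all }\epsilon\le1/K .$$

Replacing $\epsilon$ by $K\epsilon$ changes $\phi_\alpha$ by only $O(1/\sqrt{\ln(1/\epsilon)})$. At this precision no strategy is best, and not knowing $\epsilon$ has a price of order $\sqrt T$ (Corollary 10). As a bound of the same shape as (1), we obtain

$$R_T^\epsilon\le\sqrt{\frac T2\ln\frac1\epsilon}+\frac12\sqrt T .\tag{2}$$

The upper bounds come from sharpening the analysis of the regularized leader in [10]. Most of the work goes into the lower bound. There we allow each Expert its own regret bound and show that the bounds must satisfy a Kraft-type inequality (Theorem 8).

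Section 2 fixes the games and the notation. Section 3 contains the algorithm and the probabilistic construction behind the lower bound. The theorems are proved in Subsections 4.1–4.3 and compared with earlier work in Subsection 4.4.

## 2 Notation and Setup

A game consists of an outcome set $\Omega$, a decision set $\Gamma$ and a loss function $\lambda:\Gamma\times\Omega\to[0,1]$.

**Protocol 1** (PEA). At each step $t=1,2,\dots$:

1. each Expert $n$ chooses $\gamma_t^n\in\Gamma$;
2. Learner chooses $\gamma_t\in\Gamma$;
3. Reality chooses $\omega_t\in\Omega$.

Write $L_T=\sum_{t\le T}\lambda(\gamma_t,\omega_t)$, $L_T^n=\sum_{t\le T}\lambda(\gamma^n_t,\omega_t)$ and $R_T^n=L_T-L_T^n$. There are finitely or countably many Experts, with weights $w_n>0$ such that $\sum_nw_n\le1$. The *$\epsilon$-quantile regret* is

$$R_T^\epsilon=\sup\Bigl\{x:\sum_{n:\,R_T^n\ge x}w_n\ge\epsilon\Bigr\}.$$

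We assume that the game is *convex*: for any decisions $\gamma^n$ and any probability vector $\vec p$, some $\gamma$ satisfies $\lambda(\gamma,\cdot)\le\sum_np_n\lambda(\gamma^n,\cdot)$. The bounded convex compact games of [3] have this property, by passing to a limit of finite mixtures.

In DTOL, Learner chooses a probability vector $\vec p$, Reality chooses losses $\omega_n\in[0,1]$, and Learner loses $\vec p\cdot\vec\omega$. A DTOL strategy yields a strategy with no larger regret in every convex game, so we prove upper bounds for DTOL.

We prove lower bounds for the *absolute loss game*, in which $\Omega=\{0,1\}$, $\Gamma=[0,1]$, $\lambda(\gamma,\omega)=|\gamma-\omega|$, and Experts predict $0$ or $1$. They then hold for DTOL as well. Call $\vec c\in[0,\infty)^N$ *attainable* if some strategy in this game guarantees

$$R_T^n\le\tfrac12c_n\sqrt T+o(\sqrt T),\qquad n=1,\dots,N .$$

Here and below, $o(\sqrt T)$ is uniform over plays but may depend on everything else.

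Let $Q(x)=\int_0^xe^{z^2/2}dz$, $\chi=Q^{-1}$ and $F(y)=e^{\chi(y)^2/2}$, all defined on $\mathbb R$. Then $F'=\chi$ and $FF''=1$. Also $Q(x)\sim e^{x^2/2}/x$ as $x\to\infty$, and

$$Q(x)\ge\frac{e^{x^2/2}-1}{x}\quad(x>0),\qquad \chi(y)^2=2\ln y+\ln\ln y+O(1)\quad(y\to\infty).\tag{3}$$

The terms of our Kraft-type inequality are

$$\kappa_\alpha(c)=\frac{1+c}{\alpha}\,e^{\alpha c-c^2/2}.$$

**Lemma 1.** *If $\alpha\in(0,1]$, $c\ge0$ and $\kappa_\alpha(c)\le1/4$, then $\phi_\alpha(2\kappa_\alpha(c))\le c$.*

*Proof.* We have $(1+c)e^{-c^2/2}\le1/4$, which forces $c>2.2$. Hence $x=c-\alpha>1.2$ and $e^{x^2/2}>2$. By (3), $Q(x)\ge e^{x^2/2}/(2x)\ge1/(2\alpha\kappa_\alpha(c))$. □

## 3 Regularization and Brownian Experts

Subsection 3.1 supplies the tool for the upper bounds. The other three subsections lead to Lemma 6, on which the completeness theorem rests.

### 3.1 The Regularized Leader

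Let $f:[0,\infty)\to(0,\infty)$ satisfy $ff''=1$ and $f'(y)\to\infty$ as $y\to\infty$. At step $t$, Learner plays

$$p_n=w_n\,(f')^{-1}\Bigl(\max\Bigl\{f'(0),\,a-\frac{2L_{t-1}^n}{\mu_t}\Bigr\}\Bigr),\qquad \mu_t=\frac{\sqrt{t-1}+2\sqrt t}{3},\tag{4}$$

where $a$ is chosen so that $\sum_np_n=1$. Such an $a$ exists: since $L_{t-1}^n\in[0,t]$, the sum is continuous in $a$ and ranges from $0$ to $\infty$. The ratios $p_n/w_n$ are bounded in $n$.

Strategies of this form, under a lower bound on $(f+\mathrm{const})f''$, were analysed in [10, Corollary 1]. The choice of $\mu_t$ in (4) avoids any discretization loss.

**Lemma 2.** *For every $t\ge0$ and every probability vector $\vec q$ with bounded ratios $q_n/w_n$, strategy (4) guarantees*

$$2L_t\le2\sum_nq_nL_t^n+\sqrt t\,\psi(\vec q),\qquad\text{where }\ \psi(\vec q)=\sum_nw_nf(q_n/w_n).$$

*Proof.* The case $t=0$ is trivial, and we proceed by induction. Put $\mu=\mu_t$ and $d=\sqrt t-\sqrt{t-1}$. Then $2d\mu\ge1$, $\sqrt t=\mu+d/3$ and $\mu=\sqrt{t-1}+2d/3$.

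For $x,y\ge0$ let $m=\frac23f(x)+\frac13f(y)$. Jensen's inequality and the convexity of $f$ give

$$\mathcal D(y,x):=f(y)-f(x)-f'(x)(y-x)=\frac{(y-x)^2}2\int_0^1\frac{2(1-z)\,dz}{f(x+z(y-x))}\ge\frac{(y-x)^2}{2m}.$$

Therefore $dm+\mu\mathcal D(y,x)\ge\sqrt{2d\mu}\,|y-x|\ge|y-x|$. With $\mathcal D=\sum_nw_n\mathcal D(q_n/w_n,p_n/w_n)$, summation yields

$$\tfrac{2d}3\psi(\vec p)+\tfrac d3\psi(\vec q)+\mu\mathcal D\ge\|\vec q-\vec p\|_1\ge2(\vec p-\vec q)\cdot\vec\omega_t .\tag{5}$$

By (4), $2L_{t-1}^n+\mu f'(p_n/w_n)\ge\mu a$, with equality when $p_n>0$. Consequently

$$2\sum_nq_nL^n_{t-1}+\mu\psi(\vec q)\ge2\sum_np_nL^n_{t-1}+\mu\psi(\vec p)+\mu\mathcal D\ge2L_{t-1}+\tfrac{2d}3\psi(\vec p)+\mu\mathcal D,$$

where the last step is the induction hypothesis for $\vec p$. Add $2\vec q\cdot\vec\omega_t+\frac d3\psi(\vec q)$ to both sides and apply (5). □

### 3.2 A Brownian Test for Attainability

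Let $W,B^1,\dots,B^N$ be independent Brownian motions in a filtration $(\mathcal F_t)$. For predictable processes $\rho^n$ with values in $[0,1/2]$, define

$$dG_t^n=\rho_t^n\,dW_t+\sqrt{1-(\rho_t^n)^2}\,dB_t^n,\qquad G_0^n=0,\qquad Y_t=\max_n\bigl(G_t^n-c_n\sqrt t\bigr).\tag{6}$$

The use of a stopping time against a square-root boundary follows the two-expert lower bound in [6].

**Lemma 3.** *If $\vec c$ is attainable, then $\mathrm EY_\tau\le0$ for every bounded stopping time $\tau$.*

*Proof.* Fix a strategy attaining $\vec c$. For $x\in\mathbb R^N$, let $V_k(x)$ be the minimum of $\max_n(x_n-2R_k^n)$ over all plays of length $k$ against this strategy. The function $V_k$ is 1-Lipschitz in the maximum norm, and

$$\max_n(x_n-c_n\sqrt k)-o(\sqrt k)\le V_k(x)\le\max_nx_n .$$

The second inequality comes from a play in which no Expert errs.

Fix $\vec\rho\in[0,1/2]^N$, and continue a minimizing play at random. At each step draw independent signs $\xi,\xi_1,\dots,\xi_N$ with means $0,\rho^1,\dots,\rho^N$. Expert $n$ predicts $(1+\xi_n)/2$, and the outcome is $(1+\xi)/2$. The increment of $2R^n$ is $\xi\xi_n$ plus a term that has mean zero and does not depend on $n$. Thus, if $S_i$ is the sum of $i$ independent copies of $(\xi\xi_n)_n$,

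$$\mathrm EV_{k+i}(x+S_i)\le V_k(x).\tag{7}$$

The vector $(\xi\xi_n)_n$ is centred. Its covariance matrix $\Sigma$ has unit diagonal and off-diagonal entries $\rho^n\rho^{n'}$, as in (6).

Let $V(t,x)=\liminf_{\ell\to\infty}\ell^{-1/2}V_{\lfloor\ell t\rfloor}(\sqrt\ell\,x)$, where $\ell$ is real. This function is 1-Lipschitz in $x$, satisfies $V(t,x)=\sqrt t\,V(1,x/\sqrt t)$ for $t>0$, and lies between $\max_n(x_n-c_n\sqrt t)$ and $\max_nx_n$. In particular, it is continuous.

For $s<t$, the vector $\ell^{-1/2}S_{\lfloor\ell t\rfloor-\lfloor\ell s\rfloor}$ converges in law to $\zeta\sim\mathcal N(0,(t-s)\Sigma)$. Its second moments are bounded, so expectations converge uniformly over 1-Lipschitz functions. Now (7) and Fatou's lemma give $\mathrm EV(t,x+\zeta)\le V(s,x)$.

It follows that $V(t,G_t)$ is a supermartingale when the $\rho^n$ are simple predictable processes. By $L^2$ approximation and the Lipschitz property, this holds for all predictable $\rho^n$. Optional stopping gives $\mathrm EY_\tau\le\mathrm EV(\tau,G_\tau)\le V(0,0)=0$. □

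### 3.3 Experts Driven by a Common Noise

We first explain the purpose of the construction. A Brownian motion crosses $b\sqrt t$ during an interval $[T,2T]$ with probability of order $be^{-b^2/2}$. To match the upper bound we need $b^2e^{-b^2/2}$. Each $G^n$ in (6) is a Brownian motion, so its unconditional crossing probability cannot be raised. We will raise the *conditional* probability given $W$, at times shortly after $W$ first reaches zero, and stop at those times.

Let $W_0=1$, let $\sigma$ be the first zero of $W$, and put

$$U_t=W_{t\wedge\sigma},\qquad r=2^{12},\qquad I_k=[r^k,r^{k+1}),\qquad D_k=\{\sigma\in I_k\}.$$

By the reflection principle,

$$\mathrm P(\sigma\ge t'\mid\mathcal F_t)\le\frac{U_t}{\sqrt{t'-t}}\quad(t<t'),\tag{8}$$

and $\mathrm P(\sigma\ge t)\sim\sqrt{2/(\pi t)}$. Given $\vec c$ with positive coordinates, fix $k_0\ge 0$ such that

$$r^k\ge\max_nc_n^2\quad\text{and}\quad\mathrm P(D_k)\ge\tfrac12r^{-k/2}\qquad\text{for all }k\ge k_0 .\tag{9}$$

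We describe $\rho=\rho^n$ for one Expert and omit the index $n$. At time $0$ the Expert independently draws a *type* $\iota$, with $\mathrm P(\iota=j)=2^{-j-1}$ for $j\ge0$. For each integer $m$ with $s_m:=64r^m/c^2\ge1$, put $\eta_m=s_m^{-1/2}$ and

$$h_m(t,x)=\frac1{\eta_m}\int_{\eta_m}^{2\eta_m}e^{zx-z^2t/2}\,dz,\qquad\theta_m(t,x)=\partial_x\ln h_m(t,x)\in[\eta_m,2\eta_m].$$

Such mixtures are a classical tool for boundary crossing problems [12].

The Expert makes a sequence of *attempts*. Attempt $m$ starts at time $s_m$, unless an earlier attempt is still in progress, in which case it is skipped. During attempt $m$,

$$\rho_t=\frac{\eta_m\,\mathbf 1\{t\le\sigma\wedge r^{m-\iota-2}\}}{(2+\eta_mU_t)\,\theta_m(t,G_t)},\qquad dZ_t=Z_t\,\theta_m(t,G_t)\sqrt{1-\rho_t^2}\,dB_t,\quad Z_{s_m}=1.\tag{10}$$

The attempt ends when $Z$ reaches $1/2$. Outside attempts, $\rho=0$.

Clearly $0\le\rho\le1/2$. Since $0\le\partial_x\theta_m\le\eta_m^2$, the coefficients of (6) are Lipschitz in $G$ during each attempt. So $G^n$ is well defined and is a function of $(W,B^n,\iota_n)$. In particular, *the processes $G^1,\dots,G^N$ are conditionally independent given $W$.*

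**Lemma 4.** *If $\eta\ge0$ and $\Xi\ge0$ is a nondecreasing functional of the path of $W$ on $[0,t]$, then $\mathrm E[\Xi e^{-\eta G_t}]\le e^{\eta^2t/2}\,\mathrm E\Xi$. This remains true conditionally on the type.*

*Proof.* Under the measure with density $e^{-\eta G_t-\eta^2t/2}$, the process $W+\eta\int\rho\,dt$ is a Brownian motion by Girsanov's theorem. It dominates $W$. □

From now on, $C$ denotes an absolute constant whose value may change between occurrences.

**Lemma 5.** *There is an absolute constant $c_*$ with the following property. Suppose that $c\ge c_*$, $k\ge k_0$, the integer $j\ge0$ satisfies $r^{j+3}\le c^2$, $b\in[c/2,2c]$, and $\delta\in[e^{-c^2},1]$. Let $H$ be the event that $G_t\ge b\sqrt t$ for some $t\in I_{k+1+j}$. Then, given $D_k$, the inequality*

$$\mathrm P(H\mid W)\ge\frac{2^{-j}\delta}{384}\,c^2e^{-b^2/2}\tag{11}$$

*fails with probability at most $Cr^{j/2}\delta$.*

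*Proof.* We condition throughout on $\iota=j$. This costs a factor $2^{-j-1}$ in (11) and does not affect the law of $W$. Put $m=k+1+j$, drop the index $m$ from $s,\eta,h,\theta$, and let $u=r^{m-j-2}=r^{k-1}$. The assumptions give $1\le s\le u/2$. Define

$$X=h(s,G_s)\,\frac{2+\eta U_u}{2+\eta U_s}.$$

*Step 1: given $D_k$, the variable $X$ is unlikely to be small.* Apply (8) first between $u$ and $r^k$, and then between $s$ and $u$. Since $U_u/(2+\eta U_u)\le\mathbf 1\{\sigma\ge u\}/\eta$, we get

$$\mathrm E[X^{-1};\,\sigma\ge r^k]\le\frac{2}{\eta\sqrt u\,r^{k/2}}\;\mathrm E\,\frac{U_s(2+\eta U_s)}{h(s,G_s)}.$$

Jensen's inequality gives $h(s,x)\ge e^{3\eta x/2-7/6}$. By the Cauchy–Schwarz inequality, the last expectation is at most

$$e^{7/6}\bigl(\mathrm E[U_s(2+\eta U_s)^2]\bigr)^{1/2}\bigl(\mathrm E[U_se^{-3\eta G_s}]\bigr)^{1/2}.$$

Here the first expectation is at most $16$, because $\mathrm EU_s=1$ and $\mathrm EU_s^3=1+3s$. The second is at most $e^{9/2}$ by Lemma 4. Using $\eta\sqrt u=c\,r^{-1-j/2}/8$ and (9), we obtain

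$$\mathrm E[X^{-1}\mid D_k]\le Cr^{j/2}/c .$$

Two applications of Markov's inequality show that, given $D_k$, the inequality

$$\mathrm P(X<\delta c\mid W)\le1/4\tag{12}$$

fails with probability at most $Cr^{j/2}\delta$. We show that (12) implies (11).

*Step 2: attempt $m$ is likely to start.* We now use the filtration $\mathcal G_t$ generated by $\mathcal F_t$ and the entire path of $W$. In this filtration $B$ is still a Brownian motion.

During any attempt $l$, let $v_t$ be the quadratic variation of $\ln Z$ since time $s_l$. By (10),

$$\tfrac34\eta_l^2(t-s_l)\le v_t\le4\eta_l^2(t-s_l).\tag{13}$$

The process $\sqrt{Z_t}\,e^{v_t/8}$, stopped at the end of the attempt, is a nonnegative local martingale starting at $1$. So, given $W$, attempt $l<m$ is in progress at time $s_m$ with probability at most $\sqrt2\exp(-\frac3{32}(r^{m-l}-1))$. These numbers sum to less than $1/4$. Under (12), the event

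$$A=\{\text{attempt }m\text{ starts and }X\ge\delta c\}\in\mathcal G_s$$

therefore has $\mathrm P(A\mid W)\ge1/2$.

*Step 3: the crossing.* Let

$$a=\ln\frac{24\,e^{b^2/2}}{\delta c^2}.$$

For large $c_*$ we have $c^2/16\le a\le4c^2$. Conditionally on $\mathcal G_s$, on the event $A$, the process $\ln Z$ in the clock $v$ is a Brownian motion with drift $-1/2$, stopped at $-\ln2$. Let $A'$ be the event that it first reaches $a$ at a clock time in $[a,4a]$.

By change of measure, the probability of $A'$ is $e^{-a}$ times the corresponding probability for drift $+1/2$. With drift $+1/2$, the level $-\ln2$ is never reached with probability $1/2$, and the unstopped passage time to $a$, divided by $a$, tends to $2$ in probability. Hence $A'$ has conditional probability at least $e^{-a}/4$ when $c_*$ is large.

On $A\cap A'$, let $t$ be the time at which $\ln Z$ reaches $a$. By (13),

$$r^m=\frac{c^2s}{64}\le t-s\le\frac{64c^2s}3=\frac{r^{m+1}}3,$$

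so $t\in I_m$ and $t>u$.

The function $h$ solves the backward heat equation. So during the attempt, (10) gives

$$\frac{dh(t,G_t)}{h(t,G_t)}=\theta\,dG_t=\frac{d(2+\eta U_{t\wedge u})}{2+\eta U_{t\wedge u}}+\frac{dZ_t}{Z_t}.$$

The two terms on the right have zero covariation. At our time $t$, it follows that

$$h(t,G_t)=XZ_t\ge\delta c\,e^a=\frac{24}c\,e^{b^2/2}.$$

Extending the integral that defines $h$ to the whole line gives

$$h(t,b\sqrt t)\le\frac{\sqrt{2\pi}}{\eta\sqrt t}\,e^{b^2/2}\le\frac{8\sqrt{2\pi}}c\,e^{b^2/2}<\frac{24}c\,e^{b^2/2}.$$

Since $h$ increases in $x$, the event $H$ occurs. Restoring the probability of the type, we get $\mathrm P(H\mid W)\ge2^{-j-1}\cdot\frac12\cdot\frac14e^{-a}$, which is (11). □

### 3.4 The Stopping Rule

The next lemma uses two sets of Experts, which may overlap. Those with small $c_n$ occasionally make $Y$ positive. When they do not, those with large $c_n$ let us stop at a small loss.

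**Lemma 6.** *There are absolute constants $c_0>1$ and $K_0$ with the following property. If all $c_n\ge c_0$ and, for some $\alpha>0$,*

$$\sum_{c_n\le2/\alpha}c_ne^{-c_n^2/2}\ge K_0\alpha,\tag{14}$$

$$\sum_{c_n>1/\alpha}c_n^2e^{\alpha c_n-c_n^2/2}\ge1,\tag{15}$$

*then $\vec c$ is not attainable.*

*Proof.* We will choose an absolute constant $M$, and then $K_0$ and $c_0\ge\max\{c_*,M\}$. The constants $C$ below do not depend on these choices.

Condition (14) implies $\alpha\le2/c_0$. Let $J$ be the largest integer with $r^{J+3}\le\alpha^{-2}$. For large $c_0$,

$$c_0^2\ge r^3,\qquad J\ge1,\qquad50J\alpha\le1,\qquad r^{-3J}\ge\alpha^6\ge e^{-1/\alpha^2}.$$

These inequalities ensure that Lemma 5 applies below.

Use the processes of Subsection 3.3, and fix $k\ge k_0$. Call $I_{k+1+j}$ *window $j$*. On $D_k$, let $\tau$ be the first time $t$ at which one of the following holds:

- $t$ is in window $0$, and $G_t^n\ge(c_n+M/c_n)\sqrt t$ for some $n$ with $c_n\le2/\alpha$;
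- $t$ is in window $j\in\{1,\dots,J\}$, and $G_t^n\ge(c_n-50j\alpha)\sqrt t$ for some $n$ with $c_n>1/\alpha$;
- $t=t^*:=r^{k+J+2}$.

We estimate the contribution of each case to $\mathrm E[Y_\tau\mid D_k]$.

*Windows $1,\dots,J$.* For $c_n>1/\alpha$, put $b_n=c_n-50j\alpha$, and let $H_n$ be the corresponding crossing event in window $j$. By (15),

$$\sum_{c_n>1/\alpha}c_n^2e^{-b_n^2/2}\ge e^{50j-2}.$$

Apply Lemma 5 with $\delta=r^{-3j}$. By Markov's inequality, given $D_k$, the Experts violating (11) account for more than half of this sum with probability at most $Cr^{-5j/2}$. Otherwise,

$$\sum_n\mathrm P(H_n\mid W)\ge2^{-37j}e^{50j-2}/768\ge r^{5j/2}/C .$$

In that case, conditional independence and $e^{-x}\le1/x$ show that no $H_n$ occurs with conditional probability at most $Cr^{-5j/2}$. Thus

$$\mathrm P(\tau\ge r^{k+j+2}\mid D_k)\le Cr^{-5j/2},\qquad0\le j\le J,\tag{16}$$

the case $j=0$ being trivial. A stop in window $j\ge1$ gives $Y_\tau\ge-50j\alpha\,r^{(k+j+2)/2}$. By (16) with $j-1$ in place of $j$, these windows together contribute at least $-C\alpha r^{k/2}$.

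*The final time.* By (16) and the definition of $J$, the probability $q=\mathrm P(\tau=t^*\mid D_k)$ is at most $C\alpha^5$. Also $\sqrt{t^*}\le r^{k/2}/\alpha$.

Take an Expert $n$ with $c_n\le2/\alpha$. The inequality $(x^-)^2\le e^{-x}$, Lemma 4 with $\Xi=\mathbf 1\{\sigma\ge r^k\}$, and (8)–(9) give

$$\mathrm E\bigl[((G^n_{t^*})^-)^2\mid D_k\bigr]\le4t^*.$$

By the Cauchy–Schwarz inequality, this case contributes at least $-\sqrt{t^*}\,(2\sqrt q+2q/\alpha)\ge-C\alpha r^{k/2}$.

*Window $0$.* For $c_n\le2/\alpha$, put $y_n=M/c_n\ge M\alpha/2$ and $b_n=c_n+y_n$. Let $H_n$ now denote the crossing event in window $0$. Note that $b_n^2/2\le c_n^2/2+M+1$.

Fix an absolute $\delta_0\in(0,1]$ for which the failure probability in Lemma 5 with $j=0$ is at most $1/4$, and take $c_0$ so large that $e^{-c_0^2}\le\delta_0$. Given $D_k$, with probability at least $1/2$ the Experts satisfying (11) account for at least half of the sum in (14). With $K_0=384e^{M+1}/\delta_0$, for such $W$ we have

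$$\sum_ny_n\,\mathrm P(H_n\mid W)\ge\frac{M\delta_0e^{-M-1}K_0\alpha}{768}=\frac{M\alpha}2.$$

Let $y$ be the least $y_n$ for which $H_n$ occurs, and let $y=0$ if none occurs. A stop in window $0$ gives $Y_\tau\ge y\,r^{k/2}$.

For the paths $W$ just described, $\mathrm E[y\mid W]\ge M\alpha/4$. This is immediate if $\mathrm P(\bigcup_nH_n\mid W)\ge1/2$. Otherwise, by conditional independence, $H_n$ alone occurs with conditional probability at least $\mathrm P(H_n\mid W)/2$, and the last display applies. So window $0$ contributes at least $M\alpha r^{k/2}/8$.

*Conclusion.* For a large absolute $M$, the three estimates give

$$\mathrm E[Y_\tau\mid D_k]\ge\alpha r^{k/2},\qquad\text{and hence}\qquad\mathrm E[Y_\tau;D_k]\ge\alpha/2\quad\text{for all }k\ge k_0 .$$

Take $l>k_0$. Use the rule above on $D_k$ for $k_0\le k<l$. Set $\tau=r^{k_0}$ on $\{\sigma<r^{k_0}\}$ and $\tau=r^l$ on $\{\sigma\ge r^l\}$. This is a bounded stopping time, since $D_k$ is decided by the start of its window $0$.

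The event $\{\sigma<r^{k_0}\}$ contributes to $\mathrm EY_\tau$ a finite amount that does not depend on $l$. The event $\{\sigma\ge r^l\}$ contributes at least $-(c_1+2)$, by $x\ge-e^{-x}$, Lemma 4 and (8). The remaining events contribute at least $(l-k_0)\alpha/2$. Thus $\mathrm EY_\tau>0$ for large $l$, and $\vec c$ is not attainable by Lemma 3. □

## 4 Loss Bounds

### 4.1 Bounds on $\epsilon$-Quantile Regret

**Theorem 7.** *Consider DTOL, or PEA in a convex game, with finitely or countably many weighted Experts.*

*(a) For each $\alpha\in(0,1]$, there is a strategy that guarantees $R_T^\epsilon\le\frac12\phi_\alpha(\epsilon)\sqrt T$ for all $T$ and all $\epsilon\in(0,1]$.*

*(b) There is a strategy that guarantees (2) for all $T$ and all $\epsilon\in(0,1]$.*

*Proof.* Take any set of Experts of total weight $\epsilon'\ge\epsilon$. Let $q_n=w_n/\epsilon'$ on this set and $q_n=0$ elsewhere. By Lemma 2, the infimum of $R_T^n$ over the set is at most

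$$\tfrac12\sqrt T\,\bigl(\epsilon'f(1/\epsilon')+(1-\epsilon')f(0)\bigr).\tag{17}$$

(a) Let $f(y)=\alpha F(y/\alpha)$. By convexity, $f(y)\le f(0)+yf'(y)=\alpha+y\chi(y/\alpha)$. So the bracket in (17) is at most $\phi_\alpha(\epsilon')\le\phi_\alpha(\epsilon)$.

(b) Let $f(y)=\frac3{10}F\bigl(\frac{10}3y-Q(1)\bigr)$. Then $f(0)=\frac3{10}e^{1/2}<\frac12$. The power series of $Q$ gives $\frac76\le Q(1)\le2$ and $Q(\frac32)>\frac{13}6$, so $f(1)\le\frac3{10}e^{9/8}<1$. We claim that

$$f(y)\le y\sqrt{2\ln y}+\frac{y+1}2,\qquad y\ge1 .$$

This holds at $y=1$. For $y>1$, the derivative of the right-hand side is $x=z+1/z+1/2\ge5/2$, where $z=\sqrt{2\ln y}$. We have

$$\frac{x^2}2\ge\ln y+\frac78+\frac x2,\qquad\frac{e^{7/8+x/2}}x\ge\frac25e^{17/8}>\frac{10}3 .$$

By (3), $Q(x)\ge\frac{10}3y-Q(1)$, which means $f'(y)\le x$. This proves the claim. The bracket in (17) is therefore at most $\sqrt{2\ln(1/\epsilon)}+1$. □

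### 4.2 Bounds for Individual Experts

For $\vec c\in[0,\infty)^N$, define

$$\kappa(\vec c)=\min_{0<\alpha\le1}\sum_{n=1}^N\kappa_\alpha(c_n).$$

This one number decides attainability, up to an absolute constant.

**Theorem 8.** *If $\kappa(\vec c)\le1/4$, then some DTOL strategy guarantees $R_T^n\le\frac12c_n\sqrt T$ for all $n$ and $T$. Conversely, every attainable $\vec c$ satisfies $\kappa(\vec c)\le K_1$, where $K_1\ge1$ is an absolute constant.*

*Proof.* For the first claim, take the minimizing $\alpha$ and the weights $w_n=2\kappa_\alpha(c_n)$. Apply Theorem 7(a) with $\epsilon=w_n$, and then Lemma 1.

For the converse, we may assume that all $c_n\ge c_0$. Indeed, raising a coordinate to $c_0$ preserves attainability and changes $\kappa_\alpha(c_n)$ by at most an absolute factor.

Let $S(\alpha)=\sum_{c_n\le1/\alpha}c_ne^{-c_n^2/2}$. Then $S(1)=0$, and $S(\alpha)/\alpha\to\infty$ as $\alpha\to0$. So some $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfies

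$$S(\alpha)<2K_0\alpha\qquad\text{and}\qquad S(\alpha/2)\ge K_0\alpha .$$

The second inequality is (14), so (15) must fail by Lemma 6. Hence

$$\sum_nc_ne^{\alpha c_n-c_n^2/2}\le eS(\alpha)+\alpha\sum_{c_n>1/\alpha}c_n^2e^{\alpha c_n-c_n^2/2}\le(2eK_0+1)\alpha .$$

It remains to use $1+c_n\le2c_n$. □

### 4.3 Completeness of the Family

In this subsection all weights equal $1/N$. We say that a strategy has *profile* $c:(0,1]\to[0,\infty]$ if it guarantees

$$R_T^\epsilon\le\tfrac12c(\epsilon)\sqrt T+o(\sqrt T)\qquad\text{for each }\epsilon\in[1/N,1].$$

Infinite values are allowed, so strategies designed for only some quantiles are included.

**Theorem 9.** *There is an absolute constant $K$ such that the following holds, both in DTOL and in the absolute loss game.*

*(a) If a strategy for $N$ Experts has profile $c$, then there is $\alpha\in(0,1]$ such that*

$$c(\epsilon)\ge\phi_\alpha(K\epsilon)\tag{18}$$

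*for all $\epsilon\in[1/N,1/K]$.*

*(b) If for every $N$ some strategy has profile $c$, then there is $\alpha\in(0,1]$ such that (18) holds for all $\epsilon\in(0,1/K]$.*

*Proof.* Let $K=32K_1$. We need only consider those $\epsilon$ in the stated range for which $c(\epsilon)$ is finite. For each of them, let

$$A_\epsilon=\bigl\{\alpha\in[0,1]:(1+c(\epsilon))\,e^{\alpha c(\epsilon)-c(\epsilon)^2/2}\le8K_1\epsilon\alpha\bigr\}.$$

The left-hand side of the inequality is positive and convex in $\alpha$. So $A_\epsilon$ is a compact interval, possibly empty, that does not contain $0$.

Take two such values $\epsilon_1,\epsilon_2$, possibly equal. In case (b), choose $N\ge\max_i1/\epsilon_i$. For $i=1,2$, form $\lfloor1/(4\epsilon_i)\rfloor\ge1/(8\epsilon_i)$ groups, each consisting of $\lceil\epsilon_iN\rceil\le2\epsilon_iN$ Experts. At most $N$ Experts are needed, so all the groups can be taken disjoint.

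Let the members of each group give identical advice, and let any remaining Experts copy the first group. The regret to a group of the $i$th kind is at most $R_T^{\epsilon_i}$. Regarding each group as one Expert, we obtain an attainable vector with at least $1/(8\epsilon_i)$ coordinates equal to $c(\epsilon_i)$, for $i=1,2$. Theorem 8 then gives a point of $A_{\epsilon_1}\cap A_{\epsilon_2}$.

Pairwise intersecting compact intervals have a common point. Call it $\alpha$. For every $\epsilon$ under consideration, $\kappa_\alpha(c(\epsilon))\le8K_1\epsilon\le1/4$. Lemma 1 and the monotonicity of $\phi_\alpha$ now give (18). □

**Corollary 10.** *Let $c$ be as in Theorem 9(b), and let*

$$d=\liminf_{\epsilon\to0}\Bigl(c(\epsilon)-\sqrt{2\ln(1/\epsilon)}\Bigr).$$

*Then $d>0$. If $d$ is finite, then $c(\epsilon)\ge\chi\bigl(1/(Kd\epsilon)\bigr)$ for all $\epsilon\le1/K$. Every $d\in(0,1]$ occurs, with the profile $d+\chi\bigl(1/(d\epsilon)\bigr)$.*

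*Proof.* By (3), $\phi_\alpha(K'\epsilon)-\sqrt{2\ln(1/\epsilon)}\to\alpha$ as $\epsilon\to0$, for any fixed $K'>0$. Thus (18) implies $d\ge\alpha>0$, and then also the stated lower bound. The last claim is Theorem 7(a). □

**Remark 1.** If $\epsilon$ is known, we can take $\alpha=(\ln(1/\epsilon))^{-1/2}$. Then $\phi_\alpha(\epsilon)-\sqrt{2\ln(1/\epsilon)}\to0$ as $\epsilon\to0$. Corollary 10 shows that this is impossible when $\epsilon$ is unknown. The excess $d$ can be made arbitrarily small, but only at the price of multiplying every effective number of Experts by a factor of order $1/d$.

**Remark 2.** The coefficient $1/2$ of $\sqrt T$ in (2) cannot be replaced by any $b<0.326$. Suppose the bound holds with $b$ for all $N$. For rational $\beta\in(0,1)$, form one group of identical Experts of weight $1-\beta$ and $m$ groups of weight $\beta/m$. Apply Lemma 3 with $\rho=0$ and a bounded stopping time $\tau$ of the Brownian motion $B^0$ of the first group:

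$$\mathrm E\max\Bigl\{B^0_\tau-\sqrt{2\tau\ln\tfrac1{1-\beta}},\ \max_{1\le n\le m}B^n_\tau-\sqrt{2\tau\ln\tfrac m\beta}\Bigr\}\le2b\,\mathrm E\sqrt\tau .$$

The maximum of $m$ independent standard normal variables, minus $\sqrt{2\ln m}$, tends to $0$ in $L^1$. Hence so does the second entry. Letting $m\to\infty$ and then $\beta\to0$ gives

$$\mathrm E|B^0_\tau|=2\,\mathrm E(B_\tau^0)^+\le4b\,\mathrm E\sqrt\tau .$$

By Fatou's lemma this extends to all finite stopping times. The least constant $A$ such that $\mathrm E|B_\tau|\le A\,\mathrm E\sqrt\tau$ for all stopping times is $1.3069\ldots$ (Davis [4]; see also [6]). Hence $b>0.326$.

### 4.4 Discussion of the Bounds

Several bounds free of $N$ followed (1). Orabona and Pál [11] obtained the leading term $\sqrt{3T\ln(1/\epsilon)}$ for known $T$. Negrea et al. [10] obtained $2\sqrt{(T+1)(1+\ln(1/\epsilon))}+\sqrt{8T}$ with a regularized leader. Zhang, Cutkosky and Paschalidis [13] and Harvey, Liaw and Portella [7] reached the leading term $\sqrt{2T\ln(1/\epsilon)}$ uniformly in $T$ and $\epsilon$. Bound (2) halves that term.

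For the best of $N$ Experts, Cai et al. [1] proved the bound $\sqrt{(T/2)\ln N}+O(\sqrt{T\ln\ln N})$ uniformly in $T$. Taking $\epsilon=1/N$ in (2) reduces the remainder to $\sqrt T/2$, with a strategy that serves all other quantiles at the same time.

The ingredients of our algorithm are known. Its form and the role of the product $ff''$ come from [10]. The function $F$ is the convex conjugate of the potential $xQ(x)-e^{x^2/2}$ used in [6, 7, 13]. In [13], a parameter like $\alpha$ controls the regret to the origin in unconstrained linear optimization.

The lower bound in [10] treats one quantile and one horizon at a time, so it cannot detect a conflict between quantiles. For two Experts, Koolen [8] described the achievable pairs of regrets at a fixed horizon, and Harvey et al. [6] found the optimal bound that is uniform in time. Theorems 8 and 9 describe the trade-offs for any number of Experts, uniformly in time, with constants independent of $N$. We know of no earlier characterization of this kind for bounds proportional to $\sqrt T$.

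Our results concern worst-case bounds. Variance-dependent quantile bounds, such as those in [5, 9], can be smaller on favourable data. The constant $K$ given by the proof is very large, and we have not tried to optimize it. The best coefficient of $\sqrt T$ in (2) lies between $0.326$ and $1/2$, and its exact value remains open.
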